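\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fr}{\mathrm F}
\newcommand{\sph}{\mathrm s}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}

\title[Simulated annealing beyond the critical window]{Simulated annealing and weak Poincar\'e inequalities beyond the critical window of the Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

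\begin{document}

\begin{abstract}
We show that simulated annealing samples the zero-field Sherrington--Kirkpatrick (SK) model in polynomial time at every inverse temperature $\beta\le1+n^{-1/4-\delta}$, for any fixed $\delta>0$. The total-variation error and the failure probability over the disorder can be any inverse polynomials. Earlier polynomial-time guarantees cover fixed $\beta<1$ and $\beta=1$. The new range extends past the critical window $\beta=1+O(n^{-1/3})$ by a polynomial factor. It includes temperatures at which we show that Glauber dynamics has superpolynomial relaxation time.

The sampler rests on a weak Poincar\'e inequality for functions invariant under the global spin flip. We prove it by stochastic localization. After time $n^{-1/2-O(\delta)}$, a cavity recursion for traces of powers of the covariance matrix bounds its norm at time $t$ by $O(1+1/t)$. Up to that time, we compare the Ising and spherical observations with polynomial losses in both directions.
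\end{abstract}
\maketitle

\section{Introduction}

The Sherrington--Kirkpatrick model has a spin-glass transition at inverse temperature $\beta=1$. Its Gibbs distribution can now be sampled efficiently up to the transition, and this paper concerns the other side.

Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and independent $N(0,1/n)$ entries for $i<j$. The Gibbs distribution on $\{\pm1\}^n$ is
\[
 \mu_{\beta,A}(x)=Z_{\beta,A}^{-1}\exp(\beta x^\top Ax/2).
\]
A step of Glauber dynamics picks a uniform coordinate and redraws it conditionally on the others. Simulated annealing starts from uniform spins and runs these steps while the inverse temperature rises from $0$ to $\beta$.

Hou, Liu, and Yu \cite{HLY} proved a weak Poincar\'e inequality (WPI) with inverse-polynomial defect for each fixed $\beta<1$, and deduced that annealing runs in polynomial time. We extend both conclusions to a range of $\beta>1$.

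\subsection{Our results}

For $\mu=\mu_{\beta,A}$ write
\[
 \mathcal E(f,f)=\frac1n\sum_{i=1}^n\E_\mu\Var_\mu[f\mid x_{-i}],\qquad \osc(f)=\max f-\min f .
\]
A function is \emph{even} if $f(-x)=f(x)$.

\begin{theorem}[Weak Poincar\'e inequality]\label{thm:wpi}
For all $M,D>0$ there is $\Gamma=\Gamma(M,D)$ with the following property. Let $\delta>0$, $n\ge n_0(\delta,M,D)$, and $0\le\beta\le1+n^{-1/4-\delta}$. With probability at least $1-n^{-D}$ over $A$,
\begin{equation}\label{eq:wpi}
 \Var_{\mu_{\beta,A}}[f]\le n^{\Gamma}\mathcal E(f,f)+n^{-M}\osc(f)^2
\end{equation}
for every even $f:\{\pm1\}^n\to\R$. If $\beta\le1$, the same holds for every $f$.
\end{theorem}

The last assertion contains \cite[Theorem 1.1]{HLY}, and its exponent is uniform over $\beta\in[0,1]$. Annealing preserves spin-flip symmetry, so it needs only even functions.

\begin{theorem}[Sampling by simulated annealing]\label{thm:sample}
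Fix $\delta,M,D>0$, let $n$ be large, and let $0\le\beta\le1+n^{-1/4-\delta}$. With probability at least $1-n^{-D}$ over $A$, simulated annealing with a deterministic schedule and $n^{O_{M,D}(1)}$ Glauber steps has output law within total variation $n^{-M}$ of $\mu_{\beta,A}$.
\end{theorem}

\begin{corollary}[Approximate counting]\label{cor:count}
In the same setting, with probability at least $1-n^{-D}$ over $A$, a randomized algorithm estimates $Z_{\beta,A}$ to relative error $n^{-M}$ with any failure probability $\xi\le1/2$, in time $n^{O_{M,D}(1)}\log(1/\xi)$.
\end{corollary}

Past the critical window, \eqref{eq:wpi} is false for general $f$. In particular, Theorem~\ref{thm:sample} cannot come from rapid mixing at the target temperature.

\begin{proposition}[A bottleneck]\label{prop:slow}
Fix $\delta,D>0$ and let $n^{-1/3+\delta}\le\beta-1\le n^{-1/4-\delta}$. With probability tending to one, some odd $f:\{\pm1\}^n\to\{\pm1\}$ has $\mathcal E(f,f)\le n^{-D}$.
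\end{proposition}

\subsection{Related work}

\subsubsection{Algorithmic stochastic localization}
For fixed $\beta<1$, this method samples in Wasserstein distance \cite{EMS,Cel} and with vanishing total-variation (TV) error \cite{LSS}. Li \cite{Li} treats fixed $\beta>1$ with a positive field satisfying the strict de Almeida--Thouless condition. At zero field and fixed $\beta>1$, stable algorithms fail \cite{EMS}.

\subsubsection{Weak Poincar\'e inequalities and annealing}
The passage from a WPI to annealing is due to Huang, Mohanty, Rajaraman, and Wu \cite{HMRW}. For the SK model, a WPI was proved for $\beta<1/2$ in \cite{DLSS}, and for fixed $\beta<1$ in \cite{HLY} and by Du, Huang, Mohanty, and Rajaraman \cite{DHMR}. The last paper obtains the coefficient $O(n)$. Like our Section~\ref{sec:cov}, it expands cumulants in a cavity field. It then compares the covariance with an inverse Thouless--Anderson--Palmer (TAP) Hessian, which we do not use.

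\subsubsection{Rapid mixing of Glauber dynamics}
OpenAI reports a spectral gap of order $1/n$ for fixed $\beta<1$ \cite{OAIgap}, and mixing time $n^{5/3+o(1)}$ at $\beta=1$ \cite{OAIcrit}. Both hold with probability tending to one. We do not improve these running times.

\subsubsection{Comparison with the spherical model}
Du and Huang \cite{DH} showed that the ratio of the Ising and spherical partition functions tends to $1$ in $L^2$ at $\beta=1$. Cheng, Liu, Shao, and Xu \cite{CLSX} extended this up to $\beta-1=o(n^{-1/4})$, and deduced Tracy--Widom fluctuations of the free energy past the critical window. We need a version with a field and with polynomial lower tails.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Work & Range & Guarantee\\
\midrule
\cite{LSS} & fixed $\beta<1$ & vanishing TV error\\
\cite{HLY,DHMR} & fixed $\beta<1$ & annealing, TV error $n^{-M}$\\
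\cite{OAIgap,OAIcrit} & fixed $\beta\le1$ & mixing from every start\\
This paper & $\beta\le1+n^{-1/4-\delta}$ & annealing, TV error $n^{-M}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Polynomial-time sampling guarantees at zero field.}
\end{table}

\subsection{AI disclosure}
This paper was written by an AI system. Its proofs have not been refereed.

\section{Technical overview}

\subsection{Variance decomposition}
Draw $x\sim\mu_{\beta,A}$ and observe $y_t=tx+B_t$. We split the variance of $f$ at a time $t_0$ slightly below $n^{-1/2}$:
\[
 \Var[f]=\E\Var[f\mid y_{t_0}]+\Var\bigl[\E[f\mid y_{t_0}]\bigr].
\]
Near criticality the overlap at time $t$ has size $\sqrt t$. The first term is tractable because $\sqrt{t_0}\gg\beta-1$. The second is tractable because $\sqrt{t_0}\ll n^{-1/4}$. These two requirements determine our range of $\beta$.

\subsection{A cavity recursion for the covariance}
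For the first term we show that the posterior covariance satisfies $\|\Sigma\|\le C/t$ on $[t_0,1]$. The loss $\exp(\int\|\Sigma\|\,dt)$ is then polynomial. An extra logarithm in this bound would make the loss superpolynomial.

Add a spin with interaction row $a$. Its diagonal entry in $\Sigma^k$ is roughly $(1-c\sqrt t)\,a^\top\Sigma^ka$, plus products of lower-order terms. By exchangeability, this gives a contracting recursion for the normalized traces, which we follow up to $k\approx\log n$. One error term is too large for a crude estimate. It is proportional to the mean $\theta$ of the new spin, and we absorb it into the variance $1-\theta^2$ of that spin.

\subsection{From the cube to the sphere}
For the second term we replace the Ising observation by a spherical one. Their likelihood ratio changes slowly when the eigenvectors of the interaction matrix are rotated, because $\cosh g_1\cosh g_2$ is rotation invariant up to degree three. Concentration on $SO(n)$ then gives polynomial tails for the ratio. On a hemisphere, the spherical model is comparable to a log-concave measure at every temperature. This is the step that requires even functions.

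\section{Preliminaries}

\subsection{Conventions and the planted model}
The case $\beta=0$ is a product measure. After decreasing $\delta$, we assume
\[
 0<\beta\le1+n^{-1/4-6\delta},
\]
with $\delta$ below a small absolute constant. Set
\[
 \ell=\beta^2/n\le2/n,\qquad t_0=n^{-1/2-2\delta},\qquad \gamma_t=\min(1,\sqrt t),\qquad \omega=n^{\delta^2}.
\]
The constants $C,c>0$ are absolute, and $n$ is large in terms of $\delta,M,D$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le\omega^CV$. A quantity is \emph{negligible} if it is at most $\exp(-n^{c(\delta)})$ for some $c(\delta)>0$. We use $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_\Fr$ for the Euclidean, operator, and Frobenius norms.

We consider systems of $N\le n$ spins with the same $\ell$, and put $b=N\ell$. Let $J$ be symmetric with independent centered Gaussian entries, of variance $\ell$ above the diagonal and $2\ell$ on it. Define
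\[
 \mathcal H(x)=\tfrac12x^\top Jx+y\cdot x,\qquad Z(J,y)=2^{-N}\sum_{x\in\{\pm1\}^N}e^{\mathcal H(x)} .
\]
The Gibbs distribution $\mu_{J,y}\propto e^{\mathcal H}$ has mean $m$ and covariance $\Sigma$. Brackets $\av\cdot=\av\cdot_y$ average independent replicas $x,x'$, and $R=x\cdot x'/N$. For $N=n$ we take the off-diagonal part of $J$ to be $\beta A$, so that $\mu_{J,0}=\mu_{\beta,A}$. Let $Z^\sph(J,y)$ be the average of $e^{\mathcal H}$ over the sphere of radius $\sqrt N$, and put
\[
 X(J,y)=Z(J,y)/Z^\sph(J,y).
\]
The average of $X(O^\top JO,O^\top y)$ over Haar $O\in SO(N)$ is $1$.

Let $\P_{N,t}$ be the law of $(J,y)$ when $x\sim\mu_{J,0}$ and $y=tx+B_t$, with $B$ an independent Brownian motion. Relative to independent $J$ and $y\sim N(0,tI)$, its density is
\begin{equation}\label{eq:density}
 e^{-Nt/2}Z(J,y)/Z(J,0).
\end{equation}
With $\mathcal L=Z(J,0)/\E Z(J,0)$, we also use two probability laws that reweight $J$:
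\[
 \P^{\mathrm{pl}}_{N,t}=\mathcal L\cdot\P_{N,t},\qquad \widetilde\P_{N,t}=X(J,0)\cdot\P_{N,t}.
\]
The first is the usual planted model.

\subsection{Stochastic localization}
Fix $J$ and $y$, draw $x\sim\mu_{J,y}$, and set $y_s=y+sx+B_s$. Given the path up to time $s$, the law of $x$ is $\mu_{J,y_s}$. Moreover, $dy_s=m\,ds+dW_s$ for a Brownian motion $W$ in the observation filtration $(\mathcal F_s)$ \cite{EM}. Let $\kappa_k=\nabla_y^k\log Z$, and use square brackets for contraction. It\^o's formula and $\Tr\Sigma=N-|m|^2$ give
\begin{equation}\label{eq:sde}
\begin{aligned}
 d\log Z&=m\cdot dy+\tfrac12(N-|m|^2)\,ds, & dm&=\Sigma\,dW,\\
 d\Sigma&=\kappa_3[dW]-\Sigma^2ds, & d\kappa_3&=\kappa_4[dW]-(\Sigma\star\kappa_3)\,ds.
\end{aligned}
\end{equation}
Here $\Sigma\star\kappa_3$ is the sum of the three tensors obtained by applying $\Sigma$ to one index of $\kappa_3$. We write $\|\kappa\|_{i|j}$ for the operator norm of a symmetric tensor viewed as an $N^i\times N^j$ matrix. For every $f$ we have \cite{CE}
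\begin{equation}\label{eq:vardecay}
 \frac d{ds}\E\Var_{y_s}[f]=-\E|\Cov_{y_s}(f,x)|^2\ge-\E\bigl[\|\Sigma(y_s)\|\Var_{y_s}[f]\bigr].
\end{equation}

\subsection{Gaussian estimates}
We use three standard facts.

\emph{Matrix martingales.} Let $A_e(s)$ be adapted $d_1\times d_2$ matrices with $\|\sum_eA_eA_e^\top\|\le\sigma^2$ and $\|\sum_eA_e^\top A_e\|\le\sigma^2$. Then
\begin{equation}\label{eq:matrix}
 \P\Bigl\{\sup_{s\le\ell}\Bigl\|\int_0^s\sum_eA_e\,dW_e\Bigr\|>r\sigma\sqrt\ell\Bigr\}\le(d_1+d_2)e^{-r^2/2}.
\end{equation}
This follows from It\^o's formula for the trace exponential of the symmetric dilation. Applied to vectors, it also controls Frobenius norms.

\emph{Hypercontractivity.} If a scalar or vector function $G$ of a Gaussian vector has chaos components $G_k$, then $\|G\|_{L^r}^2\le\sum_k(r-1)^k\|G_k\|_{L^2}^2$ for $r\ge2$.

\emph{Negative moments.} If $\log Y$ is a convex Lipschitz function of a Gaussian vector, then $\lambda\mapsto\lambda^{-1}\log\E Y^\lambda$ is convex on $\R$ \cite[Theorem 1]{Chen}. When $\E Y=1$, the tangent line at $\lambda=1$ and Jensen's inequality give
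\begin{equation}\label{eq:chen}
 \log\E Y^{-1}\le2\,\E[Y\log Y]\le2\log\E Y^2 .
\end{equation}
This use of Chen's theorem follows \cite[Appendix A]{HLY}.

\subsection{Strong fields}
Let $N_0=\lceil c_0n\rceil$, where $c_0$ is a small absolute constant. By Gaussian concentration and a union bound, the event
\[
 \mathcal G=\Bigl\{\|J\|\le3,\ \ \sum_iJ_{ii}^2\le5,\ \ \max_{|S|\le N_0}\|J_{S,S}\|\le1/8\Bigr\}
\]
has probability at least $1-e^{-cn}$. The two-replica argument below comes from \cite{BER}.

\begin{lemma}\label{lem:strong}
There is an absolute $T\ge1$ such that the following hold for $J\in\mathcal G$, with localization started at $y=0$.
\begin{enumerate}
\item[(i)] If $N=N_0$, then $\|\Sigma\|\le2$ at every field.
\item[(ii)] For each $t\ge T$, we have $\|\Sigma(y_t)\|\le5$ with probability at least $1-e^{-cn}$.
\item[(iii)] If $N=n$ and $0\le f\le1$, then $\E\Var_{y_T}[f]\le Cn\,\mathcal E(f,f)+e^{-cn}$.
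\end{enumerate}
\end{lemma}

\begin{proof}
If the spectrum of an interaction matrix lies in an interval of length $1/2$, then the covariance has norm at most $2$ at every field \cite[Theorem 1]{EKZ}. This gives (i).

Let $S$ be the set where two replicas differ, so that $\Sigma=2\av{x_Sx_S^\top}$. Given $S$ and $x_{S^c}$, the vector $x_S$ follows the zero-field model with interaction $2J_{S,S}$. Hence $\|\Sigma\|\le4+2n\av{\1\{|S|>N_0\}}$. Jointly with the observations, each replica has the law of the hidden configuration. For large $T$, each therefore differs from $\operatorname{sign}(y_T)$ in at most $N_0/2$ places, except with probability $e^{-cn}$. Markov's inequality gives (ii).

For (iii), let $Q=J+3I\succeq0$. After time $T$, observe $sQx+Q^{1/2}B'_s$ for $s\in[0,1]$, with $B'$ a new Brownian motion. The posterior has interaction $(1-s)J$, so the proof of (ii) applies to it. Inequality \eqref{eq:vardecay} holds with an extra factor $\|Q\|\le6$. Thus the expected variance decreases by at most a constant factor, up to an error $e^{-cn}$. At $s=1$ the posterior is a product measure, so the variance is at most $n$ times its Dirichlet form. By the law of total variance, the mean of that form is at most $\mathcal E(f,f)$.
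\end{proof}

\section{Overlap concentration}

Let $\phi(a)=\E\tanh^2(a+\sqrt a\,G)$ with $G\sim N(0,1)$. This function is increasing and concave \cite{DAM}, and $\phi(a)=a-a^2+O(a^3)$. Comparison with the best linear estimator gives $\phi(a)\ge a/(1+a)$. Hence $a-a^2\le\phi(a)\le a-ca^2$ on $[0,T+2]$. For $t>0$, let $q\in(0,1)$ be the unique solution of $q=\phi(t+bq)$.

\begin{lemma}\label{lem:overlap}
Let $N_0\le N\le n$, $t\in[n^{-4\delta}t_0,T]$, and $\gamma=\gamma_t$. Then
\begin{equation}\label{eq:scalar}
 q\le C\gamma,\qquad b\,e^{-(t+bq)/2}\le1-\gamma/5 .
\end{equation}
Under either $\P_{N,t}$ or $\widetilde\P_{N,t}$, with probability at least $1-2\exp(-n^{1/10})$,
\begin{equation}\label{eq:overlap}
 \av{\1\{|R-q|>\tfrac12n^{-2\delta}\gamma\}}_y\le e^{-n^{1/10}},\qquad
 \av{\1\{|R|>n^{-\delta}\gamma_{t_0}\}}_0\le e^{-n^{1/10}} .
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1 and 2 we allow every $t\in[t_1,T]$, where $t_1=n^{-1/2-10\delta}$, and every $0\le b\le\beta^2$. Then $b-1\le3n^{-\delta}\gamma$.

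\emph{Step 1: the fixed point.}
Put $a=t+bq$, so $a\ge\phi(a)=q$. The inequality $cq^2\le a-q=t+(b-1)q$ gives $q\le C\gamma$. The second bound in \eqref{eq:scalar} is clear if $b\le1-\gamma/2$. Otherwise $a^2\ge a-q\ge\gamma^2-\gamma a/2$. Then $a\ge\gamma/2$, which again suffices.

\emph{Step 2: the planted model.}
We apply the square-root interpolation of \cite[Lemma 4.2]{HLY} to one overlap value $r$ at a time. Fix $q'\ge0$. For $0\le s\le b$, let $\mathcal H_s$ be the centered Gaussian process with covariance $C_s(R)=N(sR^2/2+(t+(b-s)q')R)$. Set
\[
 \mathcal Z_s=4^{-N}\sum_{x\cdot x'=Nr}\exp\bigl(\mathcal H_s(x)+\mathcal H_s(x')-C_s(1)\bigr).
\]
The planted density cancels the Gibbs normalization. Thus $\E\sqrt{\mathcal Z_s}$ is the planted expectation of $\av{\1\{R=r\}}^{1/2}$, with $(b,t)$ replaced by $(s,t+(b-s)q')$. Gaussian integration by parts gives
\[
 \frac d{ds}\log\E\sqrt{\mathcal Z_s}
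 =\tfrac12\E^*[\partial_sC_s(R_{12})-\partial_sC_s(R_{13})]
 =\tfrac N4\E^*[(r-q')^2-(R_{13}-q')^2].
\]
Here $\E^*$ tilts the disorder by $\sqrt{\mathcal Z_s}$, and draws the replica pairs $(1,2)$ and $(3,4)$ independently with the weights in $\mathcal Z_s$. Drop the last square and integrate. At $s=0$, the products $x_ix_i'$ are independent signs of mean $\phi(t+bq')$ under the planted law. Hoeffding's inequality therefore yields
\[
 \E^{\mathrm{pl}}\av{\1\{R=r\}}\le\exp\Bigl(\tfrac N4\bigl[b(r-q')^2-(r-\phi(t+bq'))^2\bigr]\Bigr).
\]

If $r\ge-q$, choose $q'=(r+q)/2$. By concavity,
\[
 |\phi(t+bq')-q|\le(1-\phi(t)/q)|q'-q|\le(1-c\gamma)|q'-q| .
\]
The square bracket is then at most $(r-q)^2(b-(1+c\gamma)^2)/4$. If $r<-q$, choose $q'=0$. Since $\phi(t)\ge\gamma^2/2$, the bracket is at most $(b-1)r^2-|r|\gamma^2$. Fix $C_1$ with $q+\gamma\le C_1\gamma$. The two cases give
\begin{equation}\label{eq:planted}
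 \E^{\mathrm{pl}}\av{\1\{R=r\}}\le\exp(-cn\gamma(r-q)^2)\qquad(r\ge-3C_1\gamma).
\end{equation}
To handle smaller $r$, we use $\av{R^k}=N^{-k}\|\av{x^{\otimes k}}\|_\Fr^2$. This identity shows that $\av{R^k}_{y_t}$ is a submartingale in $t$, and that
\begin{equation}\label{eq:odd}
 \av{R_-^k}\le\av{R_+^k}\qquad(k\text{ odd}).
\end{equation}

\emph{Step 3: change of measure.}
By \eqref{eq:planted} and \eqref{eq:odd} with $k=3$, we have $\E^{\mathrm{pl}}\av{R^2}\le Ct_1$ at time $t_1$, and hence at time $0$. Integration by parts gives $\partial_b\E[\mathcal L\log\mathcal L]=\frac N4\E^{\mathrm{pl}}\av{R^2}_0$. For $b\le1-\sqrt{t_1}$ we use instead $\E\mathcal L^2\le(1-b)^{-1/2}$. Integrating from $1-\sqrt{t_1}$ and applying \eqref{eq:chen}, we get
\[
 \log\E\mathcal L^{-1}\le C\log n+Cnt_1^{3/2}\le Cn^{1/4-15\delta}.
\]
For $0\le Y\le1$, Cauchy--Schwarz bounds the $\P_{N,t}$-mean of $Y$ by $(\E^{\mathrm{pl}}Y\cdot\E\mathcal L^{-1})^{1/2}$. The same bound holds under $\widetilde\P_{N,t}$. Indeed, $\widetilde\P=\P^{\mathrm{pl}}/\mathcal L^\sph$, where $\mathcal L^\sph$ is the conditional mean of $\mathcal L$ given the spectrum of $J$, and $\E[\mathcal L/(\mathcal L^\sph)^2]=\E[1/\mathcal L^\sph]\le\E\mathcal L^{-1}$.

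Now let $t\ge n^{-4\delta}t_0$. When $|r-q|>\frac12n^{-2\delta}\gamma$, the right side of \eqref{eq:planted} is at most $\exp(-cn^{1/4-13\delta})$. Under either law, with probability $1-\exp(-n^{1/5})$, these overlaps $r\ge-3C_1\gamma$ therefore have total Gibbs mass at most $\exp(-n^{1/5})$. By \eqref{eq:odd}, the mass of $\{R<-3C_1\gamma\}$ is then at most $3^{-k}+n^k\exp(-n^{1/5})$. Taking odd $k\sim2n^{1/8}$ proves the first bound in \eqref{eq:overlap}, with $n^{1/8}$ in place of $n^{1/10}$ in both the bound and its failure probability.

Apply this at time $n^{-4\delta}t_0$. For even $k\sim n^{1/10}$, the submartingale property gives $\E\av{R^k}_0\le(Cn^{-2\delta}\gamma_{t_0})^k$ under either law. Markov's inequality gives the second bound.
\end{proof}

\section{Covariance bounds}\label{sec:cov}

\begin{theorem}\label{thm:cov}
There is an absolute constant $L_0$ such that $\P_{n,t}\{\|\Sigma\|>L_0/\gamma_t^2\}$ is negligible, uniformly in $t\ge t_0$.
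\end{theorem}

We improve a trivial bound repeatedly. Let $\mathsf S(L,\pi)$ be the statement that, for all $N_0\le N\le n$ and $t\ge t_0$,
\[
 \P_{N,t}\bigl\{\|\Sigma\|>L/\gamma_t^2\ \text{ or }\ \|\Sigma\|_\Fr^2>nL/\gamma_t\bigr\}\le e^{-\pi}.
\]

\begin{lemma}\label{lem:improve}
Let $L_0$ be a large absolute constant. Suppose $L_0\le L\le n$ and $\sqrt\omega\le\pi\le\omega$, and put $\vartheta=\min(L^{1/11},\omega)$. Then $\mathsf S(L,\pi)$ implies $\mathsf S(16L/\vartheta,\pi/\log^2n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
The statement $\mathsf S(n,\omega)$ holds because $\Tr\Sigma\le n$. Each use of Lemma~\ref{lem:improve} divides $L$ by at least $\sqrt\vartheta$. After $O_\delta(\log\log n)$ uses we reach $L<L_0$. Throughout, $\pi\ge\omega(\log n)^{-O_\delta(\log\log n)}\ge\sqrt\omega$.
\end{proof}

The rest of this section proves Lemma~\ref{lem:improve}. Assume $\mathsf S(L,\pi)$, fix $t\ge t_0$, and set
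\[
 \gamma=\gamma_t,\qquad K=\frac L{\vartheta\gamma^2},\qquad F=\sqrt{n\gamma K},\qquad \eps=n^{-\delta}\gamma,\qquad \eta=n^{-\delta/2}\gamma .
\]
The goal is $\|\Sigma\|\le16K$ and $\|\Sigma\|_\Fr^2\le16F^2$. Note that $K\gamma^2\ge\vartheta^{10}$, and that $\omega^C\eta=o(\gamma)$ because $\delta$ is small.

For $t>T$, Lemma~\ref{lem:strong}(ii) suffices. Let $t\le T$. The Gibbs variance of $x\cdot x'$ equals $\|\Sigma\|_\Fr^2+2m^\top\Sigma m$. So \eqref{eq:overlap} gives
\begin{equation}\label{eq:apriori}
 \|\Sigma\|_\Fr\le n^{1-2\delta}\gamma,\qquad \bigl||m|^2/N-q\bigr|\le\eps .
\end{equation}
This proves the goal if $K\ge n^{1-2\delta}\gamma$. We may thus assume the opposite inequality, which implies
\begin{equation}\label{eq:sizes}
 4K\le N_0\eps,\qquad K\le F,\qquad F/n=\sqrt{\gamma K/n}\le\eta .
\end{equation}

\subsection{Adding one spin}
Let $N_0\le N<n$. Add to $(J,y)$ a spin with interaction row $a$ and field $y_*$. Its diagonal entry plays no role. Let $\mathbb Q$ be the law under which $(J,y)\sim\P_{N,t}$, $a\sim N(0,\ell I)$, and $y_*\sim N(0,t)$ are independent. By \eqref{eq:density},
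\[
 \mathcal D:=\frac{d\P_{N+1,t}}{d\mathbb Q}=e^{-t/2}\frac{\av{\cosh(y_*+a\cdot x)}_y}{\av{\cosh(a\cdot x)}_0},
 \qquad \E_{\mathbb Q}\mathcal D^2\le C .
\]
The symbols $m,\Sigma,\kappa_3$ without arguments refer to the $N$-spin system at $y$. Let $\theta$ be the mean of the new spin, and put $v=1-\theta^2$. Conditioning on this spin expresses the new covariance as
\begin{equation}\label{eq:schur}
 \Sigma_+=(\Sigma'\oplus0)+v\,ww^\top,\qquad w=(u,1),
\end{equation}
where
\[
 u=\tfrac12\bigl(m(y+a)-m(y-a)\bigr),\qquad
 \Sigma'=\tfrac{1+\theta}2\Sigma(y+a)+\tfrac{1-\theta}2\Sigma(y-a).
\]

\begin{lemma}\label{lem:insert}
Outside an event of $\mathbb Q$-probability $e^{-c\pi}$, the following hold.
\begin{enumerate}
\item[(i)] $\|\Sigma\|_\Fr\le N\eps$ and $\|\kappa_3\|_{1|2}\le C(\vartheta K)^{3/2}$.
\item[(ii)] $v\mathcal D\le\rho:=\exp(-(t+bq)/2+\omega^C\eta)$.
\item[(iii)] $|u-\Sigma a|\prec\eta K/\sqrt n$, \ $\|\Sigma'-\Sigma\|\prec\eta K$, and $\|\Sigma'-\Sigma\|_\Fr\prec\eta F$.
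\item[(iv)] $|(\Sigma'-\Sigma-\theta\kappa_3[a])\Sigma^ja|\prec\eta\max(K,\|\Sigma\|)^{j+1}/\sqrt n$ for $1\le j\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume \eqref{eq:overlap} and \eqref{eq:apriori}. Continue localization from $y$, so that $(J,y_s)\sim\P_{N,t+s}$.

\emph{Step 1: bounds on cumulants.}
Put $\bar K=\vartheta K$. Let $\mathcal A$ be the event that $\|\Sigma(y_s)\|\le2\bar K$ and $\|\Sigma(y_s)\|_\Fr\le2\sqrt\vartheta F$ for all $s\le3$. The map $\Sigma(\cdot)$ is $n^C$-Lipschitz. So $\mathsf S(L,\pi)$ and a union bound over a polynomial grid of times give $\P(\mathcal A^c)\le e^{-\pi/2}$.

We use the smoothing estimate from \cite[Appendix B.2]{HLY}. Let $P_s$ be the semigroup of $y_s$. The logarithmic gradient of its transition density in the initial point is $(y_s-y)/s-m$. This vector is centered and has covariance $\Sigma+I/s$. By Cauchy--Schwarz, every bounded tensor-valued $G$ satisfies
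\[
 \|\nabla P_sG\|_\Fr^2\le(\|\Sigma\|+1/s)\,P_s\|G\|_\Fr^2 .
\]
If $G(y_s)$ has drift $\dot G$, then $G=P_SG-\int_0^SP_s\dot G\,ds$. Take $S=1/\bar K$. Wherever $\|\Sigma\|\le2\bar K$, we obtain
\begin{equation}\label{eq:smooth}
 \|\nabla G\|_\Fr\le C\bar K^{1/2}(P_S\|G\|_\Fr^2)^{1/2}+C\bar K^{-1/2}\sup_{s\le S}(P_s\|\dot G\|_\Fr^2)^{1/2}.
\end{equation}
Consider a time $s\le2$ with $\P(\mathcal A^c\mid\mathcal F_s)\le n^{-20}$, where $\mathcal F_s$ includes $(J,y)$. Apply \eqref{eq:smooth} at $y_s$ to $G=\Sigma e$, for fixed unit vectors $e$, and to $G=\Sigma$. The drifts are given by \eqref{eq:sde}. On $\mathcal A^c$ we use that cumulants have bounded entries. The result is
\begin{equation}\label{eq:k3}
 \|\kappa_3(y_s)\|_{1|2}\le C\bar K^{3/2},\qquad \|\kappa_3(y_s)\|_\Fr\prec\sqrt KF .
\end{equation}
Next let $s\le1$ and $\P(\mathcal A^c\mid\mathcal F_s)\le n^{-40}$. By Doob's inequality, \eqref{eq:k3} holds throughout $[s,2]$ with conditional probability at least $1-n^{-20}$. Apply \eqref{eq:smooth} to $\kappa_3[e]$, to $\kappa_3[Q]$ with $\|Q\|_\Fr=1$, and to $\kappa_3$. This gives
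\begin{equation}\label{eq:k4}
 \|\kappa_4(y_s)\|_{1|3}+\|\kappa_4(y_s)\|_{2|2}\prec K^2,\qquad \|\kappa_4(y_s)\|_\Fr\prec KF .
\end{equation}
By Doob's inequality again, \eqref{eq:k3} and \eqref{eq:k4} hold for all $s\le\ell$ with probability $1-e^{-c\pi}$. In particular, (i) holds.

\emph{Step 2: expansion over time $\ell$.}
Stop the process when a bound from Step 1 fails. Apply \eqref{eq:matrix}, with $r=\omega$, to \eqref{eq:sde}. Uniformly in $s\le\ell$,
\[
 |m(y_s)-m|\prec\frac F{\sqrt n},\qquad
 \|\kappa_3(y_s)-\kappa_3\|_{1|2}\prec\frac{K^2}{\sqrt n},\qquad
 \|\kappa_3(y_s)-\kappa_3\|_\Fr\prec\frac{KF}{\sqrt n}.
\]
For the middle bound, the two variance parameters are the squared flattening norms in \eqref{eq:k4}. A second application gives
\[
 \Sigma(y_s)=\Sigma+\kappa_3[W_s]+\mathcal R_s,\qquad \|\mathcal R_s\|\prec K^2/n,\quad \|\mathcal R_s\|_\Fr\prec KF/n .
\]
A third application, to $\int\mathcal R_s\,dW_s$, gives
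\[
 m(y_\ell)=m+\Sigma W_\ell+\tfrac12\kappa_3[W_\ell W_\ell^\top-\ell I]+O_\prec(\eta K/\sqrt n).
\]
Let $z=y_\ell-y$ and $\hat z=z-\ell m$. Then $|\hat z-W_\ell|\prec Fn^{-3/2}$. By \eqref{eq:sizes}, replacing $W_\ell$ by $\hat z$ preserves these error bounds:
\begin{align}
 \Sigma(y+z)&=\Sigma+\kappa_3[\hat z]+\mathcal R,\qquad \|\mathcal R\|\prec K^2/n,\quad\|\mathcal R\|_\Fr\prec KF/n,\label{eq:T1}\\
 m(y+z)&=m+\Sigma\hat z+\tfrac12\kappa_3[\hat z\hat z^\top-\ell I]+O_\prec(\eta K/\sqrt n).\label{eq:T2}
\end{align}
The first equation in \eqref{eq:sde} also gives
\begin{equation}\label{eq:T3}
 \log\av{e^{z\cdot x}}_y=b/2+m\cdot z-\ell|m|^2/2+O_\prec(\eta),
\end{equation}
since the error is $\int_0^\ell(m(y_s)-m)\cdot dW_s+\frac12\int_0^\ell|m(y_s)-m|^2ds$.

Given $(J,y)$, the density of $z$ relative to $N(0,\ell I)$ is $e^{-b/2}\av{e^{z\cdot x}}_y\ge e^{-b/2+m\cdot z}$. Its reciprocal has bounded Gaussian mean. By Cauchy--Schwarz, \eqref{eq:T1}--\eqref{eq:T3} hold for both $z=\pm a$ with $\mathbb Q$-probability $1-e^{-c\pi}$.

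\emph{Step 3: the density.}
The $k$th chaos of $e^{-b/2}\av{\cosh(a\cdot x)}_0$ has squared norm $\av{(bR)^k}_0/k!$ for even $k$, and vanishes for odd $k$. By \eqref{eq:overlap} and hypercontractivity with $r=\omega$, this variable is $1+O_\prec(\eps)$ except with probability $e^{-\omega}$. Put $h=y_*+m\cdot a$. Then \eqref{eq:T3} and \eqref{eq:apriori} give
\[
 \mathcal D=\cosh(h)\,e^{-(t+bq)/2+O_\prec(\eta)},\qquad \theta=\tanh(h+O_\prec(\eta)).
\]
Since $(1-\tanh^2h)\cosh h\le1$, (ii) follows. The Gaussian variable $h$ has variance at most $C\gamma$, so also $|\theta|\prec\sqrt\gamma$.

\emph{Step 4: the remaining bounds.}
By \eqref{eq:T1} and \eqref{eq:T2},
\[
 u=\Sigma a-\ell\kappa_3[m]a+O_\prec(\eta K/\sqrt n),\qquad
 \Sigma'-\Sigma=\theta\kappa_3[a]-\ell\kappa_3[m]+\mathcal R',
\]
where $\mathcal R'$ obeys the bounds for $\mathcal R$. Since $|m|^2\le Cn\gamma$, we have $\|\ell\kappa_3[m]\|_\Fr\prec\eta K$. By \eqref{eq:matrix}, $\|\kappa_3[a]\|\prec K\sqrt{K/n}$ and $\|\kappa_3[a]\|_\Fr\prec F\sqrt{K/n}$. Likewise, $|Qa|\prec\|Q\|_\Fr/\sqrt n$ for any polynomially many matrices $Q$ determined by $(J,y)$. These bounds and \eqref{eq:sizes} give (iii). They also give
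\[
 |\ell\kappa_3[m]\Sigma^ja|\prec\frac{\eta K\|\Sigma\|^j}{\sqrt n},\qquad
 |\mathcal R'\Sigma^ja|\prec\frac{K^2}n\cdot\frac{F\|\Sigma\|^{j-1}}{\sqrt n}\le\frac{\eta K^2\|\Sigma\|^{j-1}}{\sqrt n},
\]
which proves (iv).
\end{proof}

\subsection{Conditional trace moments}
Let $k_*$ be the least even integer with $2^{k_*}\ge2n$. For $2\le k\le k_*$, set
\[
 \tau_k=\frac{\Tr\Sigma^k}N,\qquad \tau_k^+=\frac{\Tr\Sigma_+^k}{N+1},\qquad \alpha=\frac\gamma{\vartheta^5},\qquad
 U_k=\frac{\alpha K^{k-1}}{(k-1)^2}+\eps(4K)^{k-1}.
\]
The number $U_k$ is our target bound for $\tau_k$. Its first term accounts for the bulk of the spectrum, and its second allows a few larger eigenvalues. Let $\Lambda\ge1$ be the least number such that
\[
 \tau_k\le\widehat U_k:=\Lambda^{k-1}U_k\qquad\text{for all even }k\le k_* .
\]

\begin{lemma}\label{lem:conditional}
For even $k\le k_*$ there is a nonnegative function $\mathcal C_k$ of $(J,y,a)$ with the following properties. Whenever $(J,y)$ satisfies Lemma~\ref{lem:insert}(i),
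\begin{equation}\label{eq:condmean}
 \E_a\mathcal C_k\le b\tau_k+C\vartheta^{-2}\gamma\,\widehat U_k .
\end{equation}
Outside an event of $\mathbb Q$-probability $e^{-c\pi}$,
\begin{equation}\label{eq:pointwise}
 (\Sigma_+^k)_{N+1,N+1}\le v\,\mathcal C_k,\qquad \tau_k^+\le\tau_k+\omega^C\eta\,\widehat U_k .
\end{equation}
\end{lemma}

\begin{proof}
Fix $(J,y)$ satisfying Lemma~\ref{lem:insert}(i). All $L^r$ norms in this proof are over $a$. Put
\[
 K_*=\max(\|\Sigma\|,4\Lambda K),\qquad \Omega_k=\eps(4\Lambda K)^{k-1}.
\]
Since $\tau_k\le\eps(N\eps)^{k-1}$ and $4K\le N\eps$, we have $4\Lambda K\le N\eps$. Hence $K_*\le N\eps$. Also $\widehat U_{k_*}\le2\Omega_{k_*}$. The following inequality therefore holds at $k=1$ and $k=k_*$, and in between because both sides are exponential in $k$:
\begin{equation}\label{eq:Kstar}
 K_*^k\le2N\Omega_k\qquad(1\le k\le k_*).
\end{equation}

\emph{Step 1: one quadratic form.}
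For $k=2h+2$, telescoping gives
\[
 (\Sigma')^hu-\Sigma^{h+1}a=(\Sigma')^h(u-\Sigma a)+\sum_{j=1}^h(\Sigma')^{h-j}(\Sigma'-\Sigma)\Sigma^ja .
\]
On the event of Lemma~\ref{lem:insert}, $\|\Sigma'\|^j\le2K_*^j$ for $j\le k_*$. Parts (iii) and (iv) of that lemma, with \eqref{eq:Kstar}, give
\[
 |(\Sigma')^hu|\le|\Sigma^{k/2}a|+\omega^C\eta\sqrt{\Omega_k}+|\theta|\zeta_k,\qquad
 \zeta_k:=2\sum_{j=1}^hK_*^{h-j}\,|\kappa_3[a]\Sigma^ja| .
\]
By Cauchy--Schwarz, $(1-\theta^2)(p+|\theta|p')^2\le p^2+(p')^2$ for all real $p,p'$. Therefore
\begin{equation}\label{eq:Xi}
 v\,u^\top(\Sigma')^{k-2}u\le\Xi_k:=\bigl(|\Sigma^{k/2}a|+\omega^C\eta\sqrt{\Omega_k}\bigr)^2+\zeta_k^2 .
\end{equation}

We must estimate $\zeta_k$ without losing a power of $\omega$. Each coordinate of $\kappa_3[a]\Sigma^ja$ is a quadratic form, and $\E(a^\top Qa)^2\le\ell^2((\Tr Q)^2+2\|Q\|_\Fr^2)$. Summing over coordinates gives
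\[
 \E_a|\kappa_3[a]\Sigma^ja|^2\le3\ell^2\|\kappa_3\|_{1|2}^2\|\Sigma^j\|_\Fr^2 .
\]
Also $\|\Sigma^j\|_\Fr^2\le N\widehat U_{2j}\le NK_*^{2j-1}(4^{1-2j}\alpha+\eps)$. Sum over $j$, and use $k_*^2\eps\le\alpha$ and \eqref{eq:Kstar}. We get
\[
 \E_a\zeta_k^2\le C\vartheta^3\alpha K_*^k/n\le C\vartheta^{-2}\gamma\,\Omega_k .
\]
Since $\E_a|\Sigma^{k/2}a|^2=b\tau_k$, it follows that
\begin{equation}\label{eq:Ximom}
 \E_a\Xi_k\le b\tau_k+C\vartheta^{-2}\gamma\,\widehat U_k,\qquad
 \|\Xi_k\|_{L^r}\le C(\widehat U_k+r^2\Omega_k)\quad(r\ge1).
\end{equation}
The second bound uses Gaussian concentration for the $K_*^{k/2}$-Lipschitz function $|\Sigma^{k/2}a|$, and hypercontractivity for the summands of $\zeta_k$.

For odd $k\ge3$, put $\Xi_k=(\Xi_{k-1}\Xi_{k+1})^{1/2}$. The inequality in \eqref{eq:Xi} then holds for odd $k$ too, by Cauchy--Schwarz.

\emph{Step 2: products of quadratic forms.}
Let $Y_j=\Xi_{j+1}+\1\{j=1\}$, so that $v\,w^\top(\Sigma'\oplus0)^{j-1}w\le Y_j$. Since $\Sigma_+e_{N+1}=vw$, expanding the power of \eqref{eq:schur} gives
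\[
 v^{-1}(\Sigma_+^k)_{N+1,N+1}=v\,w^\top\Sigma_+^{k-2}w\le
 \mathcal C_k:=\sum_{r\ge1}\ \sum_{\substack{j_1+\dots+j_r=k-1\\ j_i\ge1}}Y_{j_1}\cdots Y_{j_r}.
\]
This is the first bound in \eqref{eq:pointwise}. Because $\alpha K\ge\vartheta^5/\gamma$, the constant $1$ in $Y_1$ is at most $\vartheta^{-5}\gamma\alpha K$. So the term $r=1$ satisfies \eqref{eq:condmean}.

For $1\le r\le\omega$, \eqref{eq:Ximom} gives
\[
 \|Y_j\|_{L^r}\le C(\Lambda K)^jg_j,\qquad g_j:=\alpha j^{-2}+r^2\eps4^j .
\]
This includes even $j$, because $g_{j\pm1}\le4g_j$. We have $\sum_{0<i<j}i^{-2}(j-i)^{-2}\le7j^{-2}$ and $k_*r^2\eps\le\alpha$. Hence
\begin{equation}\label{eq:conv}
 \sum_{0<i<j}g_ig_{j-i}\le8\alpha g_j\qquad(j\le k_*).
\end{equation}
By H\"older's inequality and \eqref{eq:conv}, the terms of $\mathcal C_k$ with $r$ factors have total mean at most $C^r(8\alpha)^{r-1}r^2\widehat U_k$. As $\vartheta$ is large, the sum over $r\ge2$ is at most $C\alpha\widehat U_k$. This proves \eqref{eq:condmean}.

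\emph{Step 3: stability of the trace.}
Use Markov's inequality with $r=\omega$. Except with probability $k_*e^{-\omega}$, we have $Y_j\le C(\Lambda K)^jg_j$ for all $j$. Then \eqref{eq:conv} gives $\mathcal C_k\prec\widehat U_k$, and also $\|\Sigma_+\|\le\|\Sigma'\|+Y_1\prec n\eps$. By convexity of $Q\mapsto\Tr Q^k$,
\[
 \Tr\Sigma_+^k-\Tr(\Sigma')^k\le kv\,w^\top\Sigma_+^{k-1}w\le k\|\Sigma_+\|\,\mathcal C_k\prec n\eps\,\widehat U_k .
\]
By Lemma~\ref{lem:insert}(iii), the Schatten $k$-norm of $\Sigma'-\Sigma$ is $O_\prec(\eta(K^{k-2}F^2)^{1/k})$. Moreover, $K^{k-2}F^2=n\gamma K^{k-1}\prec NU_k$. The triangle inequality for this norm gives $\Tr(\Sigma')^k\le\Tr\Sigma^k+\omega^C\eta N\widehat U_k$. This completes \eqref{eq:pointwise}.
\end{proof}

\subsection{From conditional moments to covariance tails}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Let $p=c'\pi/\log n$, with $c'$ a small absolute constant. We show by induction on $N\in[N_0,n]$ that
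\begin{equation}\label{eq:induct}
 \E_{N,t}\bigl[(\tau_k/U_k)^{p/(k-1)}\bigr]\le1\qquad\text{for all even }k\le k_* .
\end{equation}
At $N=N_0$, Lemma~\ref{lem:strong}(i) gives $\tau_k\le2^{k-1}\le U_k/2$ on $\mathcal G$. The complement contributes at most $n^{2p}e^{-cn}$.

Assume \eqref{eq:induct} at $N$. Fix $k$ and put $r=p/(k-1)\le\omega$. Then $\E\Lambda^p\le k_*$, so $\|\Lambda^{k-1}\|_{L^r}\le2$. By exchangeability of the $N+1$ spins,
\[
 \E_{N+1,t}[(\tau_k^+)^r]=\E_{\mathbb Q}\bigl[\mathcal D\,(\tau_k^+)^{r-1}(\Sigma_+^k)_{N+1,N+1}\bigr].
\]
By Cauchy--Schwarz, the exceptional events of Lemmas~\ref{lem:insert} and~\ref{lem:conditional} contribute at most $Cn^{2p}e^{-c\pi/2}$. This is negligible for small $c'$, and $U_k\ge1$. Off those events, use \eqref{eq:pointwise} and $v\mathcal D\le\rho$, and then integrate over $a$ with \eqref{eq:condmean}. H\"older's inequality and \eqref{eq:scalar} give
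\[
 \E_{N+1,t}[(\tau_k^+/U_k)^r]\le(1+2\omega^C\eta)^{r-1}\rho\,(b+C\vartheta^{-2}\gamma)+o(\gamma)
 \le1-\gamma/5+C\vartheta^{-2}\gamma+o(\gamma).
\]
The right side is at most $1$ once $L_0$, and hence $\vartheta$, is large. This proves \eqref{eq:induct}.

By Markov's inequality, $\tau_k\le2^{k-1}U_k$ for $k=2$ and $k=k_*$, except with probability $2^{1-p}\le\exp(-\pi/\log^2n)$. The case $k=2$ gives $\|\Sigma\|_\Fr^2\le10F^2$. The case $k=k_*$ gives $\|\Sigma\|^{k_*}\le2n(8K)^{k_*}$, so $\|\Sigma\|\le16K$.
\end{proof}

\section{Comparison with the spherical model}

In this section $N=n$ and $t=2t_0$, and we drop both subscripts from $\P$ and $\widetilde\P$. Let $\nu=\nu_J$ be the measure on the sphere of radius $\sqrt n$ with density proportional to $\exp(z^\top Jz/2)$. Let $\P^\sph$ be the law of $(J,y)$ when $z\sim\nu_J$ and $y=tz+B_t$. By \eqref{eq:density} and its spherical analogue,
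\[
 \widetilde\P=X(J,y)\cdot\P^\sph,\qquad \varrho(y):=\frac{d\P}{d\P^\sph}=\frac{X(J,y)}{X(J,0)} .
\]

\subsection{The rotational gradient}
The derivative of $\log X$ under rotations is given by the matrix
\[
 \Theta_{ij}=\av{x_ih_j-x_jh_i}_y,\qquad h=Jx+y .
\]

\begin{lemma}\label{lem:torque}
We have $\|\Theta\|_\Fr\le C\sqrt n$ except with negligible $\P$-probability.
\end{lemma}

\begin{proof}
Assume $J\in\mathcal G$ and $|y|\le\sqrt n$, so that $|h|\le4\sqrt n$. For $i=1,2$, let $g_i=y_i+\sum_{j\ge3}J_{ij}x_j$. Let $\av\cdot'$ refer to the system with spins $1$ and $2$ deleted. We have
\[
 x_1h_2-x_2h_1=x_1g_2-x_2g_1+(J_{22}-J_{11})x_1x_2 .
\]
Setting $J_{12}$ to zero changes the Gibbs probabilities by a factor $1+O(|J_{12}|)$. After this change, the mean of $x_1g_2-x_2g_1$ is $\av\psi'/\av\Psi'$, where
\[
 \Psi=\cosh g_1\cosh g_2\ge1,\qquad \psi=(g_2\partial_1-g_1\partial_2)\Psi .
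\]
Hence
\[
 \Theta_{12}^2\le C(\av\psi')^2+CJ_{12}^2\av{1+h_1^2+h_2^2}+C(J_{11}^2+J_{22}^2).
\]
Summed over all pairs of spins, the last two terms contribute at most $Cn$.

For the first term, let the smaller system have law $\P_{n-2,t}$. Let the remaining entries of $J$ and $y$ be independent centered Gaussians, as in the definition of $\mathbb Q$. The density of $\P$ relative to this law is at most $e^{2|J_{12}|}\av\Psi'$, which is bounded in $L^2$. It therefore suffices to work under this law.

The Hermite expansion of $\Psi$ has no odd components, and its components of degrees $0$ and $2$ are radial. The operator $g_2\partial_1-g_1\partial_2$ kills radial functions. It preserves the $k$th chaos and has norm $k$ there. So $\psi$ has no component of degree below $4$. For two replicas, the fields $g_i$ have covariance $t+bR$, with $b=(n-2)\ell$. The $k$th chaos of $\av\psi'$ thus has squared norm at most $C^k\av{(t+bR)^k}'/k!$. On the event \eqref{eq:overlap}, hypercontractivity gives
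\[
 \|\av\psi'\|_{L^\omega}^2\le\sum_{k\ge4}\frac{(C\omega)^k}{k!}\av{|t+bR|^k}'\prec\gamma_t^4=4n^{-1-4\delta}.
\]
Hence $(\av\psi')^2\le1/n$ except with negligible probability. A union bound over pairs finishes the proof.
\end{proof}

\subsection{Polynomial tails for the likelihood ratio}

\begin{lemma}\label{lem:compare}
For every $H>0$ there is $C_H$, depending only on $H$, such that for large $n$,
\[
 \P^\sph\{\varrho<n^{-C_H}\}\le n^{-H},\qquad \P\{\varrho>n^{C_H}\}\le n^{-H}.
\]
\end{lemma}

\begin{proof}
The \emph{orbit} of $(J,y)$ is the set of pairs $(O^\top JO,O^\top y)$ with $O\in SO(n)$. Write $X(O)$ for the value of $X$ at such a pair. The orbit has the same law under $\P^\sph$ and $\widetilde\P$. Given the orbit, $O$ is Haar under $\P^\sph$ and has density $X(O)$ under $\widetilde\P$. Up to negligible probability, $\|J\|\le3$ and $|y|\le\sqrt n$.

\emph{Step 1: the upper tail.}
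We truncate the second moment used in \cite{DH,CLSX}. Let $\varphi(r)$ be the mean of $e^{\mathcal H(z)+\mathcal H(z')}/Z^\sph(J,y)^2$ over uniformly rotated pairs with overlap $r$. Let $p_{\mathrm c}$ be the overlap mass function for the uniform cube, and $p_\sph$ the overlap density for the uniform sphere. Then $\int\varphi\,p_\sph=1$.

Suppose $|r|\le n^{-1/4}$ and $|r'-r|\le1/n$. Then $\varphi(r)\le C\varphi(r')$, because $\mathcal H$ is $4\sqrt n$-Lipschitz on the sphere. Also $p_{\mathrm c}(r)\le Cn^{-1/2}e^{-nr^2/2}\le Cp_\sph(r')/n$, since $p_\sph(r')\ge c\sqrt n\,(1-(r')^2)^{n/2}$. Therefore
\[
 \E_O\bigl[X(O)^2\av{\1\{|R|\le n^{-1/4}\}}\bigr]=\sum_{|r|\le n^{-1/4}}p_{\mathrm c}(r)\varphi(r)\le C .
\]
Let $\mathcal B$ be the event that the Gibbs bracket here is at least $1/2$. We conclude that
\begin{equation}\label{eq:upper}
 \widetilde\P\{X>\lambda,\ \mathcal B\mid\text{orbit}\}\le C/\lambda\qquad(\lambda>0).
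\end{equation}
By Lemma~\ref{lem:overlap}, $\widetilde\P(\mathcal B^c)$ is negligible. The same argument applies at zero field. So each of $X(J,y)$ and $X(J,0)$ exceeds $\lambda$ with $\widetilde\P$-probability at most $C/\lambda$ plus a negligible term. Since $\widetilde\P=X(J,0)\cdot\P$, every $\P$-negligible event is also $\widetilde\P$-negligible.

\emph{Step 2: the lower tail.}
We adapt to $SO(n)$ Talagrand's convexity argument for lower tails of partition functions \cite{Tal}. Define
\[
 \mathcal O=\{O:\ 1/10\le X(O)\le C,\ \ \|\Theta(O)\|_\Fr\le C\sqrt n\}.
\]
Outside a negligible set of orbits, Lemma~\ref{lem:torque} and Step 1 show that $\mathcal O$ has conditional $\widetilde\P$-probability at least $1/2$. Its Haar measure is then at least $c$. By concentration on $SO(n)$ \cite[Theorem 5.17]{Meckes}, a Haar matrix lies within Frobenius distance $r/\sqrt n$ of $\mathcal O$ with probability at least $1-Ce^{-cr^2}$.

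Let $O\in\mathcal O$ and $O'=O(I+E)\in SO(n)$, with $\|E\|_\Fr\le r/\sqrt n$ and $r\ge1$. Use coordinates in which $O=I$. Since $E+E^\top=-E^\top E$, Jensen's inequality gives
\begin{align*}
 \log\frac{X(O')}{X(O)}&\ge\av{\mathcal H(x+Ex)-\mathcal H(x)}\\
 &=\tfrac12\av{h^\top(E-E^\top)x-(Eh)\cdot(Ex)+(Ex)^\top J(Ex)}\\
 &\ge-\|E\|_\Fr\|\Theta\|_\Fr-Cn\|E\|_\Fr^2\ge-Cr^2 .
\end{align*}
Thus $\P^\sph\{X(J,y)<e^{-Cr^2}\}$ is at most $Ce^{-cr^2}$ plus a negligible term.

\emph{Step 3: the ratio.}
We have $X(J,0)=\E^\sph[X(J,y)\mid J]$. Hence $\P\{X(J,0)<\lambda/2\}\le2\P^\sph\{X(J,y)<\lambda\}$. Take $r^2$ to be a large multiple of $\log n$ in Step 2, and use $\E X(J,0)=1$. This shows that $n^{-C_H'}\le X(J,0)\le n^{C_H'}$ except with probability $n^{-H-1}$. The first claim now follows from Step 2. On the same event $\P\le n^{C_H'}\widetilde\P$, so the second follows from \eqref{eq:upper}.
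\end{proof}

\subsection{An inequality on the sphere}

\begin{lemma}\label{lem:sphere}
For every $J$ and every smooth even function $G$ on the sphere with $0\le G\le1$, there is $\bar G\in[0,1]$ such that
\[
 \E_\nu|G-\bar G|\le Cn\,(\E_\nu|\nabla G|)^{1/3}.
\]
If $\beta\le1$, then with probability at least $1-n^{-H}$ over $J$, this holds without evenness and with $n^{C_H}$ in place of $Cn$.
\end{lemma}

\begin{proof}
Diagonalize $J$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and write $z=(z_1,w)$. Let $\sigma$ be the log-concave probability measure on $\{|w|^2\le n\}$ with density proportional to $\exp(-\frac12\sum_{j\ge2}(\lambda_1-\lambda_j)w_j^2)$. On either hemisphere $\pm z_1>0$, the conditional law of $w$ under $\nu$ is
\begin{equation}\label{eq:hemi}
 \frac{|z_1|^{-1}\sigma(dw)}{\E_\sigma|z_1|^{-1}},\qquad |z_1|=\sqrt{n-|w|^2}.
\end{equation}
The density of $\sigma$ decreases along rays. So $\E_\sigma|z_1|^{-3/2}$ is at most its value for the uniform measure on the ball. That value is at most $3$, because $z_1^2$ then has density at most $1/2$. In particular, $n^{-1/2}\le\E_\sigma|z_1|^{-1}\le3$.

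Let $G_\pm(w)=G(\pm|z_1|,w)$, so that $|\nabla_wG_\pm|\le2\sqrt n\,|\nabla G|/|z_1|$. A log-concave measure whose support has diameter $d$ satisfies $\E|g-\operatorname{med}g|\le Cd\,\E|\nabla g|$ \cite{KLS}. For medians $c_\pm$ of $G_\pm$ under $\sigma$, this gives
\[
 \E_\sigma|G_\pm-c_\pm|\le Cn\,\E_\nu|\nabla G| .
\]
By \eqref{eq:hemi} and H\"older's inequality with exponents $3$ and $3/2$,
\begin{equation}\label{eq:twohalves}
 \E_\nu|G-c_{\operatorname{sign}z_1}|\le Cn\,(\E_\nu|\nabla G|)^{1/3}.
\end{equation}
If $G$ is even, we can take $c_+=c_-$. This proves the first claim.

Now let $\beta\le1$, and take $y=0$ in $\mathcal H$ and $Z^\sph$. Let $Z_2$ be the average of $e^{\mathcal H(z)+\mathcal H(z')}$ over uniform orthogonal pairs. Put $Y=Z_2/(\E Z^\sph)^2$. Then $\E Y=1$ and $\E Y^2=\E\exp(n\beta^2\|Q\|_\Fr^2/2)$, where $Q$ is a $2\times2$ corner of a Haar orthogonal matrix. On $\|Q\|\le1$, the density of $Q$ is at most
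\[
 Cn^2\det(I-Q^\top Q)^{(n-5)/2}\le Cn^2e^{-n\|Q\|_\Fr^2/2}.
\]
Hence $\E Y^2\le Cn^2$, and \eqref{eq:chen} gives $\E Y^{-1}\le Cn^4$. By Markov's inequality, $Z_2\ge n^{-C_H}(Z^\sph)^2$ and $\|J\|\le3$ with probability at least $1-n^{-H}$.

Draw an orthogonal pair with density $e^{\mathcal H(z)+\mathcal H(z')}/Z_2$, and let $\nu'$ be the law of $z$. The band of width $n^{-1/2}$ around a great subsphere has uniform measure at least $cn^{-1/2}$, and $\mathcal H$ is $3\sqrt n$-Lipschitz. So the average of $e^{\mathcal H}$ over any great subsphere is at most $C\sqrt nZ^\sph$. After enlarging $C_H$, we get $\nu'\le n^{C_H}\nu$.

The law of the pair is invariant under rotations of its plane. Every point of the path $z\cos s+z'\sin s$ from $z$ to $-z$ therefore has law $\nu'$. Thus
\[
 |c_+-c_-|\le2\E_{\nu'}|G-c_{\operatorname{sign}z_1}|+4\sqrt n\,\E_{\nu'}|\nabla G| .
\]
With \eqref{eq:twohalves}, this proves the second claim, which is trivial if $\E_\nu|\nabla G|>1$.
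\end{proof}

\section{Weak Poincar\'e inequalities and simulated annealing}

\subsection{Establishing the weak Poincar\'e inequality}

\begin{proof}[Proof of Theorem~\ref{thm:wpi}]
We may assume $0\le f\le1$. None of the events for $J$ below depends on $f$. Put $V=\E[\Var_{y_{t_0}}[f]\mid J]$.

\emph{Step 1: times after $t_0$.}
This is the variance conservation argument of \cite{CE,HMRW}. By Theorem~\ref{thm:cov} and Markov's inequality,
\[
 \int_{t_0}^T\P\{\|\Sigma(y_t)\|>L_0/\gamma_t^2\mid J\}\,dt
\]
is negligible outside a negligible set of $J$. We always have $\|\Sigma\|\le n$, and $\exp(\int_{t_0}^TL_0\gamma_t^{-2}dt)\le Cn^{L_0}$. So \eqref{eq:vardecay}, Gronwall's inequality, and Lemma~\ref{lem:strong}(iii) give
\begin{equation}\label{eq:V}
 V\le Cn^{L_0+1}\mathcal E(f,f)+\text{a negligible term}.
\end{equation}

\emph{Step 2: times before $t_0$.}
Let $H_1=M+1$, and let $H_2$ be chosen below. By Lemma~\ref{lem:compare} and Markov's inequality, there are constants $C_i=C(H_i,D)$ such that, with probability at least $1-n^{-D-1}$,
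\[
 \P\{\varrho>n^{C_1}\mid J\}\le n^{-H_1},\qquad \P^\sph\{\varrho<n^{-C_2}\mid J\}\le n^{-H_2}.
\]
Fix such a $J$. If $\beta\le1$, we also require the event of Lemma~\ref{lem:sphere} with $H=D+1$.

Let $y,y'$ be conditionally independent observations, each of duration $t_0$, of one hidden configuration. Their sum is a sufficient statistic and is an observation of duration $2t_0$. The likelihood ratio between the Ising and spherical laws of $(y,y')$ is therefore $\varrho(y+y')$.

Put $\Phi(y)=\av f_y$. Under the Ising law, $\E(\Phi(y)-f(x))^2=V$, so $\E(\Phi(y)-\Phi(y'))^2\le4V$. Hence
\[
 \Delta:=\E^\sph(\Phi(y)-\Phi(y'))^2\le4n^{C_2}V+n^{-H_2}.
\]
Let $G(z)=\E\,\Phi(t_0z+B_{t_0})$, which is even if $f$ is even. Then $\E^\sph(\Phi(y)-G(z))^2=\Delta/2$. Gaussian integration by parts gives $|\nabla G(z)|^2\le t_0\Var[\Phi(y)\mid z]$, so $\E_\nu|\nabla G|^2\le\Delta$. By Lemma~\ref{lem:sphere}, $\E^\sph|\Phi(y)-\bar G|\le n^{C_3}\Delta^{1/6}$, where $C_3$ depends only on $D$. Returning to the Ising law, we get
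\[
 \Var[f]\le V+\E|\Phi(y)-\bar G|\le V+n^{C_1+C_3}\Delta^{1/6}+n^{-M-1}.
\]
Choose $H_2=6(C_1+C_3+M+1)$. If $V\le n^{-C_2-H_2}$, the right side is at most $4n^{-M-1}$. Otherwise $\Var[f]\le1\le n^{C_2+H_2}V$. In both cases,
\[
 \Var[f]\le n^{C_2+H_2}V+4n^{-M-1}.
\]
Substituting \eqref{eq:V} proves \eqref{eq:wpi} with $\Gamma=C_2+H_2+L_0+2$.
\end{proof}

\subsection{Simulated annealing}
We follow \cite{HMRW} and \cite[Section 6.2]{HLY}, checking that only even functions occur. As there, arithmetic operations, exponentials, and uniform random draws have unit cost.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $S=\lceil\beta n\rceil\le2n$, $\beta_j=j\beta/S$, and $\mu_j=\mu_{\beta_j,A}$. Put $\Gamma=\Gamma(2M+4,D+2)$. Starting from uniform spins, run $\lceil n^{\Gamma+1}\rceil$ Glauber steps for each of $\mu_1,\dots,\mu_S$ in turn.

With probability at least $1-n^{-D}$, we have $\|A\|\le3$ and every $\mu_j$ satisfies \eqref{eq:wpi} for even functions, with defect $n^{-2M-4}$. Then $f_0=d\mu_{j-1}/d\mu_j$ is even and at most $e^3$. The Glauber kernel $P$ of $\mu_j$ is reversible and commutes with the global flip. So $f_k=P^kf_0$, the density of $\mu_{j-1}P^k$, is even and takes values in $[0,e^3]$. Since $P$ has spectrum in $[0,1]$,
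\[
 \Var_{\mu_j}[f_k]-\Var_{\mu_j}[f_{k+1}]\ge\mathcal E(f_k,f_k)\ge n^{-\Gamma}\bigl(\Var_{\mu_j}[f_k]-e^6n^{-2M-4}\bigr).
\]
At the end of the stage, $\Var_{\mu_j}[f_k]\le Cn^{-2M-4}$. Thus $\mu_{j-1}P^k$ is within total variation $Cn^{-M-2}$ of $\mu_j$. Markov kernels contract total variation, so the errors of the $S$ stages add up to at most $n^{-M}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
We have $Z_{0,A}=2^n$. The ratio $Z_{\beta_j,A}/Z_{\beta_{j-1},A}$ is the $\mu_{j-1}$-mean of $\exp((\beta_j-\beta_{j-1})x^\top Ax/2)$, which lies in $[e^{-3/2},e^{3/2}]$. Run the preceding sampler with $M+3$ in place of $M$, and stop it after stage $j-1$. By Hoeffding's inequality, $Cn^{2M+4}\log(n/\xi)$ independent runs per stage estimate all ratios to relative error $n^{-M-2}$, with probability at least $1-\xi$. Multiplying the estimates proves the claim.
\end{proof}

\subsection{The bottleneck}

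\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Put $\chi=\beta-1\ge n^{-1/3+\delta}$, and use the notation of Lemma~\ref{lem:sphere}. We need two standard estimates for the Gaussian orthogonal ensemble, which follow from eigenvalue rigidity and the size of the top gap; see \cite{LS}. With probability tending to one,
\[
 \sum_{j\ge2}\frac1{\lambda_1-\lambda_j}\le\frac n\beta+n^{2/3+\delta/4},\qquad
 \sum_{j\ge2}\frac1{(\lambda_1-\lambda_j)^2}\le n^{4/3+\delta/4}.
\]
Restrict to this event. The first sum is at most $n(1-\chi/2)$. The measure $\sigma$ is a Gaussian with variances $(\lambda_1-\lambda_j)^{-1}$, conditioned on $|w|^2\le n$. By Bernstein's inequality, $\sigma\{|w|^2>n(1-\chi/4)\}$ is negligible. By \eqref{eq:hemi} and H\"older's inequality, so is $\nu\{z_1^2<n\chi/4\}$.

Let $e$ be a top unit eigenvector of $J$, and let $t=2t_0$. Since $tn\chi\ge n^{1/8}$, the event $|y\cdot e|<t\sqrt{n\chi}/3$ has negligible $\P^\sph$-probability. By Lemma~\ref{lem:compare}, its $\P$-probability is at most $n^{-D-1}$. Given $|x\cdot e|\le2$, the same event has probability at least $1/2$. By Markov's inequality, $\mu_{\beta,A}\{|x\cdot e|\le2\}\le n^{-D}$ with probability tending to one.

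Take $f(x)=\operatorname{sign}(x\cdot e)$, which almost surely never vanishes. One spin flip changes $x\cdot e$ by at most $2$. Hence $\mathcal E(f,f)\le\mu_{\beta,A}\{|x\cdot e|\le2\}\le n^{-D}$.
\end{proof}

\begin{thebibliography}{DHMR26}\small
\bibitem[BER26]{BER} A.~S. Bandeira, A. El Alaoui, and A. R\"odder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813.
\bibitem[Cel24]{Cel} M. Celentano. Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. \emph{Ann. Probab.}, 2024.
\bibitem[Che23]{Chen} W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. Preprint, 2023.
\bibitem[CE22]{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
\bibitem[CLSX26]{CLSX} Y. Cheng, S.-H. Liu, Q.-M. Shao, and J.-Y. Xu. Critical-window fluctuations and disorder universality for the Sherrington--Kirkpatrick model. arXiv:2609.07446.
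\bibitem[DLSS26]{DLSS} E. Davies, H. Lee, J.~S. Sandhu, and J. Shi. Weak Poincar\'e inequalities via approximate stochastic localization: application to sampling the Sherrington--Kirkpatrick model. arXiv:2607.08160.
\bibitem[DAM17]{DAM} Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. \emph{Inf. Inference}, 2017.
\bibitem[DH26]{DH} H. Du and B. Huang. Fluctuations of the Sherrington--Kirkpatrick free energy at critical temperature. arXiv:2607.02172.
\bibitem[DHMR26]{DHMR} H. Du, B. Huang, S. Mohanty, and A. Rajaraman. Sampling from the Sherrington--Kirkpatrick model up to criticality. arXiv:2610.17717.
\bibitem[EM22]{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 2022.
\bibitem[EMS22]{EMS} A. El Alaoui, A. Montanari, and M. Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. arXiv:2203.05093.
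\bibitem[EKZ22]{EKZ} R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 2022.
\bibitem[HLY26]{HLY} Z. Hou, J. Liu, and Y. Yu. Simulated annealing and weak Poincar\'e inequalities with inverse-polynomial accuracy for the Sherrington--Kirkpatrick model. arXiv:2610.09882.
\bibitem[HMRW25]{HMRW} B. Huang, S. Mohanty, A. Rajaraman, and D.~X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. STOC 2025.
\bibitem[KLS95]{KLS} R. Kannan, L. Lov\'asz, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.
\bibitem[LS19]{LS} B. Landon and P. Sosoe. Fluctuations of the overlap at low temperature in the 2-spin spherical SK model. arXiv:1905.03317.
\bibitem[LSS26]{LSS} H. Lee, J.~S. Sandhu, and J. Shi. Potential Hessian ascent IV: sampling the Sherrington--Kirkpatrick model at $\beta<1$. arXiv:2609.30590.
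\bibitem[Li26]{Li} Z. Li. Sampling in the replica symmetric regime: from $\mathbb Z_2$ synchronization to Sherrington--Kirkpatrick model. arXiv:2610.08199.
\bibitem[Mec19]{Meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Ope26a]{OAIgap} OpenAI. A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase. Preprint, github.com/openai/math, 2026.
\bibitem[Ope26b]{OAIcrit} OpenAI. Critical mixing in the Sherrington--Kirkpatrick model. Preprint, github.com/openai/math, 2026.
\bibitem[Tal11]{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Volumes I and II. Springer, 2011.
\end{thebibliography}

\end{document}
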